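# Exactly What to Expect on the Grassmannian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vectors from an unknown $r$-dimensional subspace $\mathrm S\subset\mathbb R^n$ arrive one at a time, and each entry is seen with probability $p$. One may estimate $\mathrm S$ by filling the gaps with zeros, cutting the stream into blocks of $b$ vectors, and averaging the principal subspaces of the blocks on the Grassmannian. For blocks large enough to be accurate individually, Eftekhari, Balzano, and Wakin bounded the bias of this average by roughly $\sqrt{\max(1,n/b)\,\mu r/(pn)}$, where $\mu$ is the coherence of $\mathrm S$.

We ask how large the bias really is, and whether large blocks are needed.

Under weaker assumptions, we compute the leading term of the bias. It is at most of order $\mu r/(pn)$, with no square root, logarithm, or factor $n/b$, and this order is attained. For Gaussian coefficients and fixed $r$, we also show that the bias is small for every $b\ge r$ once $pn/\mu$ exceeds a power of $\log n$. This holds even when a typical block is nearly orthogonal to $\mathrm S$.

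## I. Problem Statement

Let $S\in\mathbb R^{n\times r}$, $n>r$, be an orthobasis of an unknown subspace $\mathrm S$. A stream $Sq_1,Sq_2,\dots$ is generated from independent copies of a random vector $q\in\mathbb R^r$. Each entry is independently kept with probability $p\in(0,1]$ and otherwise replaced by zero. A block $Y\in\mathbb R^{n\times b}$ of $b\ge r$ measurements therefore has entries
$$Y[i,j]=\omega_{ij}\,(SQ)[i,j],\qquad Q=[q_1,\dots,q_b],$$
where the $\omega_{ij}$ are Bernoulli($p$) variables, independent of each other and of $Q$. Let $\mathrm Y$ be the span of the $r$ leading left singular vectors of $Y$, with ties broken by any measurable rule. Successive blocks give independent copies of $\mathrm Y$, which can be averaged on the Grassmannian $\mathbb G(n,r)$.

Eftekhari, Balzano, and Wakin [1] showed that this average is biased. They bounded the bias by the root mean square error of a single block, and we know of no sharper bound for this problem.

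For Euclidean averages of eigenvectors or projectors, the first-order error is known to cancel, leaving a bias bounded by the square of the local perturbation. See El Karoui and d'Aspremont [2] for subsampled matrices and [3], [4] for distributed PCA. Here that square is still at least of order $r/(pb)$ when $p\le1/2$. Symmetry assumptions give unbiasedness or further cancellation [4], [5], but erasures generally destroy those symmetries. It is also well known that zero-filling inflates the diagonal of the Gram matrix [6], [7], and that unequal noise variances bias the eigenspaces of a single matrix [8]. That diagonal effect is the source of our leading term.

This paper addresses two questions: *What is the bias, as opposed to the error of one block? Does it stay small when the blocks are individually inaccurate?* Theorems 1 and 2 below give the answers.

## II. Expectation on Grassmannian

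As in [1], set $d_{\mathbb G}(\mathrm A,\mathrm B)^2=\frac1r\sum_i\theta_i(\mathrm A,\mathrm B)^2$, where the $\theta_i$ are the principal angles. A *Fréchet expectation* of $\mathrm Y$ is any global minimizer
$$\mathrm F\in\arg\min_{\mathrm S'\in\mathbb G(n,r)}\mathbb E\big[d_{\mathbb G}(\mathrm S',\mathrm Y)^2\big],\tag{1}$$
where blocks of rank less than $r$ are discarded.

Write $P=SS^*$ and $P^\perp=I-P$, and let $P_{\mathrm A}$ be the projector onto $\mathrm A$. Every $\mathrm S'$ has an orthobasis
$$SO\cos\Theta+H\sin\Theta.\tag{2}$$
Here $O$ is orthogonal and $\Theta$ is the diagonal matrix of principal angles to $\mathrm S$. The columns of $H$ belonging to nonzero angles are orthonormal vectors in $\mathrm S^\perp$, and the others vanish. The Riemannian logarithm at $\mathrm S$ is $\operatorname{Log}\mathrm S'=H\Theta O^*$, with any choice allowed if an angle equals $\pi/2$ [9]. It records both direction and distance, since $\|\operatorname{Log}\mathrm S'\|_F=\sqrt r\,d_{\mathbb G}(\mathrm S',\mathrm S)$.

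A toy example shows how poor one block can be. If $r=b=1$, the squared cosine of the angle between $\mathrm Y$ and $\mathrm S$ is $\sum_i\omega_{i1}S[i,1]^2$, a sum with mean $p$. For small $p$, a typical block is nearly orthogonal to $\mathrm S$, so its error says nothing useful about $\mathrm F$.

Let $s_i^*$ be the $i$th row of $S$, and define
$$\Lambda=\operatorname{diag}(\|s_i\|^2),\qquad \ell=\max_i\|s_i\|^2,\qquad \mu(\mathrm S)=n\ell/r.$$
The coherence $\mu(\mathrm Q)$ of $\mathrm Q=\operatorname{span}(Q^*)\subset\mathbb R^b$ is defined likewise, and $\kappa(Q)$ is the condition number of $Q$. The bias will be expressed through
$$\mathcal B(Q)=\frac{1-p}{p}\,P^\perp\operatorname{diag}(SQQ^*S^*)\,S\,(QQ^*)^{-1},$$
where $\operatorname{diag}$ keeps only the diagonal of a matrix. Unless stated otherwise, $c$, $C$, and the factors hidden by $\lesssim$ and $O(\cdot)$ are universal.

**Theorem 1 (Leading term of the bias).** *Let $q$ have any distribution, and fix $\tilde\kappa,\tilde\mu_{\mathrm Q}\ge1$. Let $\mathcal E$ be the event that $\kappa(Q)\le\tilde\kappa$ and $\mu(\mathrm Q)\le\tilde\mu_{\mathrm Q}$. Set*
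$$\delta=\Pr[\mathcal E^C],\quad \beta=\frac{\tilde\kappa^2\mu(\mathrm S)r}{pn},\quad \beta'=\frac{\tilde\kappa^2\tilde\mu_{\mathrm Q}r}{pb},\quad \rho=\sqrt{(\beta+\beta')\log n}.$$
*If $\rho\le c$, then every Fréchet expectation satisfies*
$$\frac1{\sqrt r}\big\|\operatorname{Log}\mathrm F-\mathbb E[1_{\mathcal E}\,\mathcal B(Q)]\big\|_F\lesssim\rho\beta+\delta.\tag{3}$$
*In particular,*
$$d_{\mathbb G}(\mathrm F,\mathrm S)\lesssim\frac{\tilde\kappa^2\mu(\mathrm S)r}{pn}+\delta.\tag{4}$$
*If $q$ is standard Gaussian and $\rho_0^2:=\big(\frac{\mu(\mathrm S)r}{pn}+\frac{r+\log(nb)}{pb}\big)\log n$ is at most a small universal constant, then*
$$d_{\mathbb G}(\mathrm F,\mathrm S)=\frac{1-p}{p\sqrt r}\,\|P^\perp\Lambda S\|_F+O\Big(\rho_0\,\frac{\mu(\mathrm S)r}{pn}\Big).\tag{5}$$

**Theorem 2 (All block sizes).** *Let $q$ be standard Gaussian. There is a constant $C_r$, depending only on $r$, such that for all $n>r$, $b\ge r$, $p\in(0,1]$, and $\mathrm S$, every Fréchet expectation satisfies*
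$$d_{\mathbb G}(\mathrm F,\mathrm S)^2\le(\log 2n)^{C_r}\,\frac{\mu(\mathrm S)}{pn}.$$

**Remark 1 (Comparison).** Write $a\vee b=\max(a,b)$ and $\nu(\mathrm S)=\frac nr\|\Lambda^{1/2}P^\perp\|^2$. Theorem 1 of [1] states that, for $\alpha\ge1$,
$$d_{\mathbb G}(\mathrm F,\mathrm S)^2\lesssim\alpha^2\tilde\kappa^2\Big(1\vee\frac nb\Big)\frac{r(\nu(\mathrm S)\vee\tilde\mu_{\mathrm Q})\log(n\vee b)}{pn}+e^{-\alpha}+\delta.\tag{6}$$
It assumes that the first term, with $\mu(\mathrm S)$ in place of $\nu(\mathrm S)$, is at most a small constant. That assumption implies $\rho\le c$. It also implies $\ell\le1/2$, and hence $\nu(\mathrm S)\ge(1-\ell)\mu(\mathrm S)\ge\mu(\mathrm S)/2$. So (4) bounds the bias itself by what (6) gives for its square. It also removes $\alpha$, the logarithm, $\tilde\mu_{\mathrm Q}$, and $n/b$ from the bound.

**Remark 2 (Sharpness).** Let $3kr\le n$. Give the columns of $S$ disjoint supports, each with $k$ entries equal to $1/\sqrt{2k}$ and $2k$ entries equal to $1/\sqrt{4k}$. Then $\mu(\mathrm S)=n/(2kr)$, and each column of $P^\perp\Lambda S$ has norm $\ell/4$. By (5),
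$$d_{\mathbb G}(\mathrm F,\mathrm S)=\Big(\frac{1-p}4+O(\rho_0)\Big)\frac{\mu(\mathrm S)r}{pn}.$$
Thus the order $\mu(\mathrm S)r/(pn)$ is attained when $p\le1/2$ and $\rho_0$ is small.

**Remark 3 (Coherence).** The leading term in (5) comes from differences among the row norms of $S$. It vanishes when they are all equal.

**Remark 4 (Block size).** The bound (6) suggests taking $b$ comparable to $n$. For Gaussian coefficients, (5) shows that the leading term is already independent of $b$ when $pb\gg(r+\log n)\log n$. Theorem 2 covers all smaller blocks, down to $b=r$, where (6) is vacuous. We do not claim that Theorem 2 is sharp. Whether the faster rate in (4) persists for those blocks remains open.

## III. Proof of Theorem 1

We first locate $\mathrm F$ through the mean of $\operatorname{Log}\mathrm Y$.

**Lemma 1.** *Let $\mathcal G$ be an event of probability $1-\delta_0>0$ on which the block is kept and $\|P^\perp P_{\mathrm Y}\|\le\zeta\le1/10$. Set $M=\mathbb E[\operatorname{Log}\mathrm Y\mid\mathcal G]$. Then*
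$$\|\operatorname{Log}\mathrm F-M\|_F\lesssim\zeta\|M\|_F+\delta_0\sqrt r.$$

*Proof.* We may assume $\delta_0\le1/2$. Let $D=\sqrt r\,d_{\mathbb G}$ be the geodesic distance, and set
$$f(\cdot)=\mathbb E[D(\cdot,\mathrm Y)^2\mid\mathcal G],\qquad \mathrm F_0=\operatorname{Exp}_{\mathrm S}M,\qquad z=\|\operatorname{Log}\mathrm F-M\|_F.$$
The Grassmannian has nonnegative curvature, so Toponogov's hinge theorem [10] gives $D(\mathrm F_0,\mathrm S')\le\|M-\operatorname{Log}\mathrm S'\|_F$ for every $\mathrm S'$. Hence $f(\mathrm F_0)\le f(\mathrm S)-\|M\|_F^2$ and $D(\mathrm F_0,\mathrm F)\le z$. Since $D(\cdot,\mathrm Y)^2$ is $\pi\sqrt r$-Lipschitz, comparing $\mathrm F$ with $\mathrm F_0$ in (1) yields
$$f(\mathrm F)-f(\mathrm S)\le-\|M\|_F^2+2\pi\delta_0\sqrt r\,z.\tag{7}$$

For a lower bound, let $U$ be an orthobasis of $\mathrm Y$ and put $\psi(t)=\arccos^2\sqrt t$. Then $D(\mathrm S',\mathrm Y)^2=\operatorname{tr}\psi(U^*P_{\mathrm S'}U)$. The function $\psi$ is convex on $[0,1]$, because $\psi'(\cos^2\theta)=-2\theta/\sin2\theta$. Its trace function is therefore convex and lies above its tangent. On $\mathcal G$ this gives
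$$D(\mathrm F,\mathrm Y)^2-D(\mathrm S,\mathrm Y)^2\ge\langle\Gamma,P-P_{\mathrm F}\rangle,\qquad \Gamma=-U\psi'(U^*PU)U^*.$$
Writing $U$ as in (2) shows that $P^\perp\Gamma S=\operatorname{Log}\mathrm Y$. It also shows that $S^*\Gamma S$ has eigenvalues $\theta\cot\theta\ge1-\zeta^2$ and that $P^\perp\Gamma P^\perp$ has nonzero eigenvalues $\theta\tan\theta\le2\zeta^2$, where $\theta$ runs over the angles of $\mathrm Y$.

Now let $O,\Theta,H$ describe $\mathrm F$ in (2), and set $X=H\sin\Theta\cos\Theta\,O^*$. Expanding $P_{\mathrm F}$ and averaging gives
$$f(\mathrm F)-f(\mathrm S)\ge(1-3\zeta^2)\|\sin\Theta\|_F^2-2\langle M,X\rangle.$$
Combine this with (7) and the identity $\|\sin\Theta\|_F^2=\|X\|_F^2+\|\sin^2\Theta\|_F^2$ to get
$$\|X-M\|_F^2+\|\sin^2\Theta\|_F^2\le3\zeta^2(\|M\|_F+z)^2+2\pi\delta_0\sqrt r\,z.$$
On $[0,\pi/2]$ we have $0\le\theta-\sin\theta\cos\theta\le\frac\pi2\sin^2\theta$, so the left side is at least $z^2/4$. Solving for $z$ proves the lemma. ∎

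The next result, proved in Section V, computes the mean.

**Lemma 2.** *Fix $Q$ in $\mathcal E$ and assume $\rho\le c$. There is an event $\mathcal G_Q$ of probability at least $1-n^{-5}$ on which $\operatorname{rank}Y\ge r$ and $\|P^\perp P_{\mathrm Y}\|\lesssim\rho$, and such that*
$$\big\|\mathbb E[1_{\mathcal G_Q}\operatorname{Log}\mathrm Y\mid Q]-\mathcal B(Q)\big\|_F\lesssim\sqrt r\,\rho\beta.$$

On $\mathcal E$ we have $\|\mathcal B(Q)\|\le\beta$, so (3) is trivial if $\delta>1/2$. Otherwise take $\mathcal G=\mathcal E\cap\mathcal G_Q$, for which $\delta_0\le\delta+n^{-5}$. Since $\rho\beta\gtrsim n^{-3/2}$, Lemma 2 gives
$$\|M-\mathbb E[1_{\mathcal E}\mathcal B(Q)]\|_F\lesssim\sqrt r(\rho\beta+\delta).$$
Lemma 1 now gives (3), and (4) follows.

For Gaussian $q$, standard bounds [11] show that, except with probability $O(n^{-3})$, the singular values of $Q$ are $\sqrt b+O(\sqrt{r+\log n})$ and $\max_j\|q_j\|^2\lesssim r+\log(nb)$. We may therefore take $\tilde\kappa=1+C\rho_0$ and $\tilde\mu_{\mathrm Q}=C(r+\log(nb))/r$, with $\delta\lesssim n^{-3}$ and $\rho\lesssim\rho_0$. On $\mathcal E$ we then have $\|QQ^*/\|Q\|^2-I\|\lesssim\rho_0$, so
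$$\Big\|\mathcal B(Q)-\frac{1-p}pP^\perp\Lambda S\Big\|\lesssim\frac{\rho_0\ell}p.$$
This proves (5) and completes the proof of Theorem 1.

## IV. Proof of Theorem 2

When $\mathrm Y$ is far from $\mathrm S$, we compare its overlap with $\mathrm S$ to its overlap with each fixed direction in $\mathrm S^\perp$. Let $U$ hold the $r$ leading left singular vectors of $Y$, with $U=0$ for discarded blocks. Set
$$A=S^*U,\quad |A|=(AA^*)^{1/2},\quad \gamma=\lambda_{\min}(\mathbb E|A|),\quad \xi=\sup_{h\perp\mathrm S,\ \|h\|=1}\mathbb E\|h^*U\|.$$

**Lemma 3.** *If $\gamma>0$, then $d_{\mathbb G}(\mathrm F,\mathrm S)\le\pi^2\xi/(2\gamma)$.*

*Proof.* For an $r\times r$ contraction $X$, put $\Phi(X)=\sum_i\arccos^2\sigma_i(X)$. Write $\mathrm F$ as in (2). Replacing $A$ by $O^*A$ does not change $\gamma$, so assume $O=I$. Optimality of $\mathrm F$ gives
$$\mathbb E\,\Phi(\cos\Theta\,A+\sin\Theta\,H^*U)\le\mathbb E\,\Phi(A).$$
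The derivative of $\arccos^2$ on $[0,1]$ lies in $[-\pi,-2]$. By Mirsky's inequality [12], $\Phi$ is therefore $\pi$-Lipschitz in the nuclear norm $\|\cdot\|_*$. Also $\sigma_i(\cos\Theta\,A)\le\sigma_i(A)$, so
$$\Phi(\cos\Theta\,A)-\Phi(A)\ge2\operatorname{tr}|A|-2\big\|\cos\Theta\,|A|\big\|_*\ge\operatorname{tr}(\sin^2\Theta\,|A|).$$
The last step applies $2\|X_1X_2\|_*\le\|X_1\|_F^2+\|X_2\|_F^2$ with $X_1=\cos\Theta\,|A|^{1/2}$ and $X_2=|A|^{1/2}$. Taking expectations,
$$\gamma\|\sin\Theta\|_F^2\le\pi\,\mathbb E\|\sin\Theta\,H^*U\|_*\le\pi\xi\sum_i\sin\theta_i\le\pi\xi\sqrt r\,\|\sin\Theta\|_F.$$
Finally use $\theta\le\frac\pi2\sin\theta$. ∎

Set $L=\log n$ and $\epsilon=\sqrt{\ell/p}$. The following estimate is proved in Section VI.

**Lemma 4.** *Suppose that $q$ is standard Gaussian, $n$ is large in terms of $r$, $\epsilon\le L^{-20}$, and $pb\le L^3$. Then $\gamma>0$ and $\xi\le L^{C_r}\epsilon\gamma$.*

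For a suitable $C_r$, Theorem 2 is trivial if $n$ is bounded in terms of $r$ or if $\epsilon>L^{-20}$. Assume neither holds, so that $p\ge1/n$. If $pb\le L^3$, apply Lemmas 3 and 4. If $pb>L^3$, then $\log(nb)\le2L+\log(pb)$ shows that $\rho_0$ is small, and (5) gives $d_{\mathbb G}(\mathrm F,\mathrm S)\lesssim\epsilon^2$. This proves Theorem 2.

## References

[1] A. Eftekhari, L. Balzano, and M. B. Wakin. What to expect when you are expecting on the Grassmannian. *IEEE Signal Process. Lett.*, 24(6):872–876, 2017.

[2] N. El Karoui and A. d'Aspremont. Second order accurate distributed eigenvector computation for extremely large matrices. *Electron. J. Stat.*, 4, 2010.

[3] D. Garber, O. Shamir, and N. Srebro. Communication-efficient algorithms for distributed stochastic principal component analysis. *ICML*, 2017.

[4] J. Fan, D. Wang, K. Wang, and Z. Zhu. Distributed estimation of principal eigenspaces. *Ann. Statist.*, 47(6), 2019.

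[5] V. Koltchinskii and K. Lounici. Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. *Ann. Inst. H. Poincaré Probab. Statist.*, 52(4), 2016.

[6] K. Lounici. High-dimensional covariance matrix estimation with missing observations. *Bernoulli*, 20(3), 2014.

[7] C. Cai, G. Li, Y. Chi, H. V. Poor, and Y. Chen. Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. *Ann. Statist.*, 49(2), 2021.

[8] F. Liu, K. Wang, and W. Wang. Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263, 2026.

[9] T. Bendokat, R. Zimmermann, and P.-A. Absil. A Grassmann manifold handbook: basic geometry and computational aspects. *Adv. Comput. Math.*, 50, 2024.

[10] J. Cheeger and D. G. Ebin. *Comparison Theorems in Riemannian Geometry*. North-Holland, 1975.

[11] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

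[12] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[13] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8, 2015.

[14] G. W. Stewart. Error and perturbation bounds for subspaces associated with certain eigenvalue problems. *SIAM Rev.*, 15(4), 1973.

[15] F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*, 111, 2012.

## V. Proof of Lemma 2

We use the following matrix Bernstein inequality [13, Theorem 7.3.1]. Let $X_k$ be independent centered matrices with $\|X_k\|\le a$. Suppose $V_1\succeq\sum\mathbb EX_kX_k^*$ and $V_2\succeq\sum\mathbb EX_k^*X_k$, and set $v=\|V_1\|\vee\|V_2\|$. For $t\ge\sqrt v+a/3$,
$$\Pr\Big[\big\|\textstyle\sum X_k\big\|\ge t\Big]\le\dfrac{4(\operatorname{tr}V_1+\operatorname{tr}V_2)}{v}\exp\Big(\dfrac{-t^2/2}{v+at/3}\Big).\tag{8}$$

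**The good event.** Rescale $Q$ so that $\bar Z=pQ$ has $\sigma_r(\bar Z)=1$. The matrix $E=Y-pSQ$ has independent centered entries with variances $v_{ij}=p(1-p)(s_i^*q_j)^2$. Since $\|q_j\|^2\le\|Q\|^2\tilde\mu_{\mathrm Q}r/b$,
$$\sum_jv_{ij}\le\beta,\qquad\sum_iv_{ij}\le\beta',\qquad E_{ij}^2\le\beta\beta'.\tag{9}$$
The matrix $\bar G=\mathbb E[E^*E]$ is diagonal, with norm at most $\beta'$ and trace at most $n\beta$. Apply (8) with $V_1=(\beta+\beta')I_n$ and $V_2=\bar G$. The prefactor is at most $8n$, so $\mathcal G_Q=\{\|E\|\le C\rho\}$ has probability at least $1-n^{-5}$.

On this event put
$$\Delta=S^*E,\qquad Z=\bar Z+\Delta,\qquad G=E^*P^\perp E=E^*E-\Delta^*\Delta.$$
Then $Y^*Y=Z^*Z+G$. We will expand around the pair $(\bar Z,\bar G)$. Including $\bar G$ in the base point is what keeps $\beta'$ out of the leading term.

**The leading subspace.** We use a fixed-point argument in the style of [14]. Let $\Pi=Z^\dagger Z$ and $K=Z^\dagger Z^{\dagger*}$, and note that $\sigma_r(Z)\ge1/2$ and $\|G\|\lesssim\rho^2$. The map
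$$J\mapsto(I-\Pi-J)\,G\,(\Pi+J)\,K$$
preserves the set $\{J:\|J\|\le1,\ \Pi J=0,\ J\Pi=J\}$ and has Lipschitz constant at most $16\|G\|$ there. It thus has a fixed point $J$, and $\|J\|\lesssim\rho^2$.

Put $N=\Pi+J$ and $W=NZ^\dagger$. Then $ZN=Z$, $ZW=I$, $N=WZ$, and $\|W\|\le4$. Multiplying the fixed-point equation on the right by $Z^*Z$ gives $JZ^*Z=(I-N)GN$, which is equivalent to
$$(I-N)(Z^*Z+G)N=0.$$
So $\operatorname{span}(W)$ is invariant under $Y^*Y$. On this subspace the Rayleigh quotient is at least $1/16$, while $\lambda_{r+1}(Y^*Y)\le\|G\|$. It is therefore the leading right singular subspace, and
$$\mathrm Y=\operatorname{span}(YW)=\operatorname{span}(S+P^\perp EW).$$
This proves the rank and angle claims. With $\varphi(t)=\arctan(\sqrt t)/\sqrt t$, it also gives
$$\operatorname{Log}\mathrm Y=P^\perp E\,W\varphi(W^*GW).\tag{10}$$

**Linearization.** Construct $\bar\Pi,\bar K,\bar J,\bar N,\bar W$ in the same way from $(\bar Z,\bar G)$. For matrices of full row rank,
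$$dZ^\dagger=(I-\Pi)(dZ)^*Z^{\dagger*}Z^\dagger-Z^\dagger(dZ)Z^\dagger,$$
$$d\Pi=(I-\Pi)(dZ)^*Z^{\dagger*}+Z^\dagger(dZ)(I-\Pi).$$
Hence $Z^\dagger$, $\Pi$, and $K$ are Lipschitz along the segment from $\bar Z$ to $Z$, with universal constants, in both the spectral and Frobenius norms. Integrating the first formula gives
$$\|Z^\dagger-\bar Z^\dagger-\Delta^*(\bar Z\bar Z^*)^{-1}\|_F\lesssim\|\Delta\bar\Pi\|_F+\rho\|\Delta\|_F.\tag{11}$$

Set $\chi=\rho\|\Delta\|_F+\|(E^*E-\bar G)\bar W\|_F$, so that $\|(G-\bar G)\bar W\|_F\lesssim\chi$. Subtracting the two fixed-point equations gives
$$J-\bar J=(\bar N-N)GNK+(I-\bar N)G(NK-\bar N\bar K)+(I-\bar N)(G-\bar G)\bar W\bar Z^{\dagger*}.$$
Thus $\|J-\bar J\|_F\lesssim\rho^2\|J-\bar J\|_F+\chi$, and so $\|J-\bar J\|_F\lesssim\chi$. Since $W=Z^\dagger+JZ^\dagger$, it follows that
$$\|W-\bar W-(Z^\dagger-\bar Z^\dagger)\|_F\lesssim\chi,\qquad\|W^*GW-\bar W^*\bar G\bar W\|_F\lesssim\chi.$$
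The series $\varphi(t)=\sum_k(-t)^k/(2k+1)$ shows that $\varphi$ is Lipschitz in the Frobenius norm on matrices of spectral norm at most $1/2$. It also gives $\|\varphi(W^*GW)-I\|\lesssim\rho^2$. Combining these bounds with (10) and (11),
$$\operatorname{Log}\mathrm Y=P^\perp E\Big[\bar W\varphi(\bar W^*\bar G\bar W)+E^*S(\bar Z\bar Z^*)^{-1}+R\Big],\qquad\|R\|_F\lesssim\chi+\|\Delta\bar\Pi\|_F.\tag{12}$$

**Taking expectations.** The first term of (12) has mean zero. The second has mean $\mathcal B(Q)$, because $\mathbb E[EE^*]=p(1-p)\operatorname{diag}(SQQ^*S^*)$. We always have $\|E\|_F\le\|Q\|_F\le\sqrt r\,\tilde\kappa/p\le n$. Restricting these two terms to $\mathcal G_Q$ therefore changes their means by $O(n^{-3})$.

For the remainder, (9) and $\bar\Pi[j,j]\le\beta'$ give
$$\mathbb E\|\Delta\|_F^2\le r\beta,\qquad\mathbb E\|\Delta\bar\Pi\|_F^2=\sum_{i,j}v_{ij}\|s_i\|^2\,\bar\Pi[j,j]\le r\beta\beta'.$$
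For a fixed vector $x$, independence of the entries gives
$$\mathbb E\|(E^*E-\bar G)x\|^2\le\sum_{i,j,k}x_k^2\,\mathbb E[E_{ij}^2E_{ik}^2]\le2\beta\beta'\|x\|^2.$$
Hence $\mathbb E[1_{\mathcal G_Q}\|R\|_F^2]\lesssim r\beta\rho^2$. Finally, every fixed $X$ with $\|X\|_F=1$ satisfies $\mathbb E\|E^*X\|_F^2\le\beta$. By Cauchy–Schwarz,
$$\big|\mathbb E[1_{\mathcal G_Q}\langle X,ER\rangle]\big|\lesssim\sqrt r\,\rho\beta.$$
Taking the supremum over $X$ proves Lemma 2.

## VI. Proof of Lemma 4

In this section constants may depend on $r$, and $C$ may change from line to line. The hypotheses imply $b\le n$, $p\ge1/n$, and $\epsilon\ge n^{-1/2}$.

Set $g=L^{-4}$ and $\eta=g/100$, and fix a unit vector $h\perp\mathrm S$. Let $t_j=\|q_j\|^2$, with order statistics $t_{(1)}\ge t_{(2)}\ge\cdots$, and let $T=\operatorname{diag}(t_j)$. As before, $E=Y-pSQ$. A hat on $Q$, $Y$, or $E$ denotes right multiplication by $T^{-1/2}$. The $t_j$, the uniform directions $\hat q_j$, and the erasures are independent.

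There need not be a spectral gap after $\sigma_r(Y)$. We instead bound $\gamma$ from below on two events, one where a single column dominates and one where the signal dominates every column. The resolvent identities used here are standard for low-rank perturbations; see, e.g., [15].

### A. Concentration

There is an event $\mathcal H$ of probability at least $1-n^{-9}$ on which $\operatorname{rank}Y\ge r$, $t_{(1)}\le CL$, and
$$\|h^*\hat E\|+\|S^*\hat E\|\lesssim L^2\sqrt\ell,\qquad E^*E\preceq(1+\eta)pT,\tag{13}$$
$$-\eta pT\preceq Y^*Y-p(1-p)T-p^2Q^*Q\preceq\eta pT.\tag{14}$$

The bound on $t_{(1)}$ is a chi-square tail bound. Given $Q$, the entries of $\hat E$ are bounded by $\sqrt\ell$ and have variance at most $p\ell$, so (8) gives the first part of (13).

Each row has at most $6L^3$ observed entries, except with probability $2^{-6L^3}$. The corresponding row of $\hat E$ then has squared norm at most $7L^3\ell$. Setting exceptional rows to zero changes $\mathbb E[\hat E^*\hat E]=p(1-p)I$ by at most $n^22^{-6L^3}$. Apply (8) to the centered outer products of the truncated rows, with variance $O(L^3\ell p)$, to get
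$$\|\hat E^*\hat E-p(1-p)I\|\lesssim L^2\epsilon p.$$
Also $\|p\hat Q^*S^*\hat E\|\lesssim L^{7/2}\epsilon p$. These two bounds give (14) and the rest of (13).

For the rank, (8) shows that $\sum_i\omega_{ij}s_is_i^*\succeq pI/2$ for all $j\le r$ with the required probability. Given such erasures, the first $r$ columns of $S^*Y$ are independent nondegenerate Gaussian vectors. They are almost surely linearly independent.

### B. Two lower bounds on $\gamma$

Let $y_j$ be the $j$th column of $Y$, and let $B_j=YY^*-y_jy_j^*$. Define
$$\mathcal T_j=\{t_j=t_{(1)},\ pt_j\ge(1+g)\|B_j\|\},\qquad\mathcal T=\bigcup_j\mathcal T_j,$$
$$\mathcal O=\{\sigma_r(Y)^2\ge(1+g/4)\,pt_{(1)}\}.$$
We claim that
$$\gamma\ge L^{-C}\big(\sqrt p\,\Pr[\mathcal T]+\Pr[\mathcal O]\big)-n^{-9}.\tag{15}$$
It suffices to prove this for each of the two terms separately.

Every unit $u\in\mathrm Y$ satisfies $\sigma_r(Y)\le p\|Q\|\|S^*u\|+\|E\|$. By (13) and $\|Q\|^2\le bt_{(1)}$, this gives $\sigma_r(A)\gtrsim g/\sqrt{pb}\ge L^{-6}$ on $\mathcal O\cap\mathcal H$. This handles the second term.

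For the first term, fix a unit $x\in\mathbb R^r$. The events $\mathcal T_j$ are almost surely disjoint, and $\mathcal T_j$ does not depend on $\hat q_j$ or on the erasures in column $j$. Condition on $t_j$ and the other columns, and suppose that $\mathcal T_j$ holds. With probability $\gtrsim g^{r-1}$ we have $\|\hat q_j-x\|\le g/10$. Condition on such a $\hat q_j$ too, and rescale so that $pt_j=1$.

Now $y_j=\sqrt p\,S\hat q_j+w$, where $w$ has independent centered entries of variance at most $\ell$. The variable $\|y_j\|^2$ has mean $1$ and variance at most $\epsilon^2$. The matrix $\tilde B=B_j/(1-g/4)$ has norm at most $1-g/2$, so
$$\mathbb E\sum_{k\ge0}\|S^*\tilde B^kw\|\le2\sqrt{rp}\,\epsilon/g.$$
With conditional probability at least $1/2$, this sum is at most $\sqrt p/4$ and $\big|\|y_j\|^2-1\big|\le g/4$.

In that case $\lambda=\|Y\|^2\ge1-g/4$, and $R=(I-B_j/\lambda)^{-1}$ satisfies
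$$I\preceq R\preceq(2/g)I,\qquad\|S^*Rw\|\le\sqrt p/4.$$
It follows that
$$x^*S^*Ry_j\ge\sqrt p/2,\qquad\|S^*Ry_j\|\le3\sqrt p/g,\qquad\|Ry_j\|\le3/g.$$
The leading left singular vector of $Y$ is $u=Ry_j/\|Ry_j\|$. Put $a=S^*u$. If the block is kept, then $AA^*\succeq aa^*$, and operator monotonicity of the square root gives
$$x^*|A|x\ge(x^*a)^2/\|a\|\ge g^2\sqrt p/36.$$
Sum over $j$. Discarded blocks cost at most $n^{-9}$, and (15) follows.

### C. The case $p\ge L^{-30}$

Here $b\le L^{33}$. Put $k=\log(eb)$. For a large constant $K$, the bounds $t_{(1)}\le Kk$ and $\|Q\|^2\le Kb$ hold together with probability at least $3/4$.

Suppose first that $pb\le K^2k$. With probability at least $e^{-Ck}\ge L^{-C}$, these bounds hold for columns $2,\dots,b$ while $t_1\ge4K^3k$. On $\mathcal H$, (14) then gives $\|B_1\|\le3pK^3k$, so $\mathcal T$ occurs.

Suppose instead that $pb>K^2k$. Then $b>K^2$, so with probability at least $1/2$ we have both $\sigma_r(Q)^2\ge b/2$ and $t_{(1)}\le Kk$. On $\mathcal H$, (14) then gives $\sigma_r(Y)^2\ge(K/2-\eta)pt_{(1)}$, so $\mathcal O$ occurs.

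In both cases (15) yields $\gamma\ge L^{-C}$.

To bound $\xi$, use $\|h^*U\|\le\|h^*E\|/\sigma_r(Y)$ and $\sigma_r(Y)\ge p\sigma_r(Q)-\|S^*E\|$. On $\mathcal H$ these give
$$\|h^*U\|\le\min\Big\{1,\frac{2(\|h^*E\|+\|S^*E\|)}{p\,\sigma_r(Q)}\Big\}\le\min\Big\{1,\frac{L^C\epsilon}{\sigma_r(Q)}\Big\}.$$
If $\sigma_r(Q)\le s$, then some row of $Q$ is within $\sqrt r\,s$ of the span of the others. Hence $\Pr[\sigma_r(Q)\le s]\lesssim s$. Integrating gives $\xi\le L^C\epsilon$, which proves the lemma in this case.

### D. The case $p<L^{-30}$

On $\mathcal H$, (14) now implies
$$(1-2\eta)\,p\,(T+pQ^*Q)\preceq Y^*Y\preceq(1+\eta)\,p\,(T+pQ^*Q).\tag{16}$$
We also need one fact about a $\chi_r^2$ variable $t$:
$$\text{given }t>\tau,\text{ the density of }\log t\text{ is at most }C(1+\tau).\tag{17}$$
Indeed, $\sup_{s>\tau}s^{r/2}e^{-s/2}\lesssim(1+\tau)^{r/2}e^{-\tau/2}$, while $\Pr[t>\tau]\gtrsim(1+\tau)^{r/2-1}e^{-\tau/2}$.

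**Step 1: one large singular value forces $r$ of them.** Let $\mathcal O'=\{\|Y\|^2\ge(1+g)pt_{(1)}\}$. We show that
$$\Pr[\mathcal O']\le\Pr[\mathcal O]+2n^{-9}.\tag{18}$$
For $s>t_{(1)}$, define
$$M(s)=pQ(sI-T)^{-1}Q^*=\sum_j\frac{pt_j}{s-t_j}\,\hat q_j\hat q_j^*.$$
By congruence with $(sI-T)^{-1/2}$, for $i\le r$ we have $\lambda_i(T+pQ^*Q)\ge s$ if and only if $\lambda_i(M(s))\ge1$.

Take $s=(1+3g/4)t_{(1)}$ and $s'=(1+g/2)t_{(1)}$. Given $T$, the mean of $M(s)$ is a multiple of $I$, and its weights are at most $2p/g$. Hoeffding's inequality, applied entrywise, shows that except with probability $n^{-9}$,
$$\lambda_1(M(s))-\lambda_r(M(s))\lesssim p\sqrt{bL}/g\le L^{-9}.$$
On $\mathcal O'\cap\mathcal H$, (16) gives $\lambda_1(M(s))\ge1$. Outside the exceptional event, therefore, $M(s')\succeq(s/s')M(s)\succeq I$. By (16) again, $\sigma_r(Y)^2\ge(1-2\eta)ps'$, which implies $\mathcal O$. This proves (18).

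**Step 2: one of the two events usually occurs.** Condition on the index $j$ of the largest $t_j$ and on all other columns. If neither $\mathcal T$ nor $\mathcal O'$ occurs, then
$$\|B_j\|/(1+g)<pt_j<(1+g)\|B_j\|.$$
This is impossible if $b=1$. Otherwise (17) bounds its probability by $Cg(1+\mathbb Et_{(2)})\lesssim gL$. Together with (18), this gives
$$\Pr[\mathcal T]+\Pr[\mathcal O]\ge1/2.\tag{19}$$

**Step 3: separating the largest columns.** Let $J$ index the $m=\min(b,\lceil L^2\rceil)$ largest $t_j$, and define
$$B=\sum_{j\notin J}y_jy_j^*,\qquad\mathcal R=\{pt_{(r)}\le(1+g)\|B\|\}.$$
We show that
$$\Pr[\mathcal R]\le L^C\Pr[\mathcal O']+2n^{-9}.\tag{20}$$
If $m=b$, then $\mathcal R$ is a null event. Otherwise condition on $J$ and on the coefficients and erasures outside $J$. Except with probability $n^{-9}$, we have $\tau=t_{(m+1)}\le CL$. The variables $t_j$, $j\in J$, are now independent $\chi_r^2$ variables conditioned to exceed $\tau$.

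Let $\phi_\pm$ be their distribution function evaluated at $(1+g)^{\pm1}\|B\|/p$. Conditionally,
$$\Pr[\mathcal R]\le m^r\phi_+^{\,m-r+1},\qquad\Pr[\mathcal O']\ge\phi_-^{\,m}.$$
By (17), $\phi_+-\phi_-\le CgL\le1/(4m)$. If $\phi_+\le1/2$, the first probability is at most $n^{-9}$. Otherwise $\phi_-^{\,m}\ge\phi_+^{\,m}/2\ge2^{-r}\phi_+^{\,m-r+1}$. This proves (20).

Combining (15) with (18)–(20), and using $\sqrt p\ge n^{-1/2}$ to absorb the error terms, we obtain
$$\gamma\ge L^{-C}\big(\sqrt p+\Pr[\mathcal R]\big).\tag{21}$$

**Step 4: the upper bound on $\xi$.** Work on $\mathcal H$, and let $U\Sigma V^*$ be the rank-$r$ truncated SVD of $Y$. Then $U=\hat YW$ with $W=T^{1/2}V\Sigma^{-1}$, and (16) gives $\|W\|^2\le2/p$. Since $h^*\hat Y=h^*\hat E$, (13) yields
$$\|h^*U\|\lesssim L^2\epsilon.\tag{22}$$

Outside $\mathcal R$ we can gain a factor $\sqrt p$ on average. There, (16) gives $\sigma_r(Y)^2\ge(1-2\eta)pt_{(r)}\ge(1+g/2)\|B\|$. The equation $YY^*U=U\Sigma^2$ can be written as
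$$U=\hat Y_JW_J+BU\Sigma^{-2},$$
where $\hat Y_J$ and $W_J$ keep the columns and rows indexed by $J$, respectively. Put $h_k=(B/\|B\|)^kh$, taking $h_0=h$ and $h_k=0$ for $k\ge1$ if $B=0$. Iterating the equation gives
$$\|h^*U\|\le\sqrt{2/p}\,\sum_{k\ge0}(1+g/2)^{-k}\|h_k^*\hat Y_J\|\qquad\text{on }\mathcal H\setminus\mathcal R.\tag{23}$$

Given $Q$, the vectors $h_k$ are independent of the erasures in $J$, and $\|h_k\|\le1$. Hence
$$\mathbb E\|h_k^*\hat Y_J\|^2\le m\big(p^2\,\mathbb E\|S^*h_k\|^2+p\ell\big).$$
We have $S^*h_0=0$. If $k\ge1$ and $m<b$, then on $\mathcal H$, (16) gives $\|Y_{J^C}\|^2\ge p\tau/2$, and so
$$\|h_k\|\le\frac{\|Bh\|}{\|B\|}\le\frac{\|h^*Y_{J^C}\|}{\|Y_{J^C}\|}\le\sqrt{2/p}\,\|h^*\hat E\|\lesssim L^2\epsilon.$$
Thus $\mathbb E\|S^*h_k\|^2\lesssim L^4\epsilon^2$ for every $k$. Since $p\ell=p^2\epsilon^2$, we get $\mathbb E\|h_k^*\hat Y_J\|\lesssim L^3p\epsilon$.

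Use (22) on $\mathcal H\cap\mathcal R$, (23) on $\mathcal H\setminus\mathcal R$, and $\|h^*U\|\le1$ elsewhere. As $h$ was arbitrary,
$$\xi\lesssim L^7\epsilon\big(\sqrt p+\Pr[\mathcal R]\big).$$
Together with (21), this proves Lemma 4.
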